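# A local proof of the decomposition bound for the capacitated single-item lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note simplifies the proof of the time decomposition bound of German, Cambazard, Gayon and Penz for capacitated single-item lot-sizing. Their argument traces each demand back to the periods in which it is produced. We show that no such tracing is needed: the bound follows from the balance equation of one period, applied backward in time. The proof covers any splitting of the demands and setup costs. We also reprove their three consistency theorems, without resource-constrained shortest paths, Berge-acyclicity or total unimodularity.

## 1. Introduction

Lot-sizing is one of the basic models of production planning. It is polynomial without capacities [12] and NP-hard when the production capacity varies with time [2]. German, Cambazard, Gayon and Penz [5] brought it into Constraint Programming (CP) through a global constraint, LotSizing. On instances too large for dynamic programming, their filtering relies on the following fact: lower bounds computed on disjoint time windows add up to a lower bound for the whole horizon.

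We take this fact, Theorem 1 of [5], as the main theorem of that paper and give it a simpler proof. The abstract of [5] also announces consistency results, so we prove those as well. Theorems are numbered as in [5], and no proof below depends on a cited result.

*The capacitated single-item lot-sizing problem.* In this problem, called $(L)$, a known demand for one product must be met in each of $T$ periods, from current production or from stock. Production and stock are bounded in every period. One pays for each unit produced, for each unit held and for each setup, and seeks a cheapest plan.

*Literature review.* Global constraints for stocking costs appear in [6, 7]. The only earlier proof of the decomposition bound that we know is the one in [5]. It matches the demands to the production periods of an optimal plan by a First Come First Served rule, and gives each window the production matched to its demands. This is an instance of the classical decomposition of a flow into paths [1, 3]. That proof is already short, although it leaves to the reader the construction of the matching, the resulting inventories and the check of their feasibility.

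We keep from [5] the idea of dividing one plan among the sub-problems, and we remove the matching. Our proof has no service order, no paths and no quantities indexed by two periods. It uses only that requests totalling at most $a+b$ units can be served from two piles of $a$ and $b$ units, which is the Riesz decomposition property of the integers [10]. The divided plans satisfy the balance equations by construction, and the three kinds of cost are compared in a single line.

The tools used for the consistency results are standard. Filtering through the states of a dynamic program is due to Trick [11] and Pesant [9], and propagation along a tree goes back to Freuder [4]. A related backward tightening of cumulative inventory bounds is used in [8, Lemma 2.1]. Moving from one flow to another along cycles is described in [1].

Section 2 fixes the model. Section 3 proves the lower bound. Section 4, which is independent of Section 3, deals with the global constraint.

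## 2. Preliminaries

All parameters and variables are nonnegative integers, and $t$ ranges over $1,\dots,T$.

**Parameters**

- $d_t$: demand.
- $p_t$, $h_t$, $s_t$: unit production cost, unit holding cost and setup cost.
- $\underline{\alpha}_t,\overline{\alpha}_t$: bounds on production.
- $\underline{\beta}_t,\overline{\beta}_t$: bounds on inventory.

**Variables**

- $X_t$: production.
- $I_t$: closing inventory, with $I_0=I_T=0$ as in [5].
- $Y_t\in\{0,1\}$: setup.

A *plan* of $(L)$ is a triple $(X,I,Y)$ such that, for every $t$,

$$I_{t-1}+X_t=d_t+I_t, \tag{1}$$

$$X_t\le\overline{\alpha}_tY_t, \tag{2}$$

$$\underline{\alpha}_t\le X_t\le\overline{\alpha}_t,\qquad \underline{\beta}_t\le I_t\le\overline{\beta}_t. \tag{3}$$

Its production, holding, setup and total costs are

$$Cp=\sum_t p_tX_t,\qquad Ch=\sum_t h_tI_t,\qquad Cs=\sum_t s_tY_t,\qquad C=Cp+Ch+Cs. \tag{4}$$

This is the aggregated model of [5]. Note that it permits a setup in a period without production.

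## 3. The lower bound for the single-item lot-sizing

In this section $\underline{\alpha}_t=\underline{\beta}_t=0$ for all $t$, which is the hypothesis under which the bound is stated in [5].

### 3.1. Lot-sizing sub-problems

Sub-problem $i$ is given by a window of periods $\{u_i,\dots,v_i\}$. Its demands $d^i_t$ and setup costs $s^i_t$ equal $d_t$ and $s_t$ inside the window and are zero outside. Its horizon and all its other data are those of $(L)$. Let $w_i$ be any lower bound on the total cost of its plans.

**Definition 1.** Sub-problems are *disjoint* if no period lies in two of their windows.

A set $S$ of disjoint sub-problems therefore satisfies, for every $t$,

$$\sum_{i\in S}d^i_t\le d_t,\qquad \sum_{i\in S}s^i_t\le s_t. \tag{5}$$

### 3.2. Sharing one plan among the sub-problems gives the bound

**Theorem 1.** *If $S$ is a set of disjoint sub-problems and $C$ is the cost of any plan $(X,I,Y)$ of $(L)$, then*

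$$\sum_{i\in S}w_i\le C.$$

**Proof.** We choose nonnegative integers $X^i_t$ and $I^i_t$, for $i\in S$, such that

$$I^i_{t-1}+X^i_t=d^i_t+I^i_t,\qquad \sum_{i\in S}X^i_t\le X_t,\qquad \sum_{i\in S}I^i_t\le I_t. \tag{6}$$

Start from $I^i_T=0$ and take $t=T,\dots,1$ in turn. Once the $I^i_t$ are chosen, (5) and (1) give

$$\sum_{i\in S}\bigl(d^i_t+I^i_t\bigr)\le d_t+I_t=I_{t-1}+X_t .$$

So two piles of $I_{t-1}$ and $X_t$ units suffice to hand $d^i_t+I^i_t$ units to every $i$. Do this in any way, and let $I^i_{t-1}$ and $X^i_t$ be what $i$ receives from each pile. This maintains (6).

Now $(X^i,I^i,Y)$ is a plan of sub-problem $i$. Its balance equations are in (6), and its other constraints, including $I^i_0=0$, follow from $0\le X^i\le X$ and $0\le I^i\le I$. Hence, by (5) and (6),

$$\sum_{i\in S}w_i\le\sum_{i\in S}\sum_t\bigl(p_tX^i_t+h_tI^i_t+s^i_tY_t\bigr)\le\sum_t\bigl(p_tX_t+h_tI_t+s_tY_t\bigr)=C.\qquad\square$$

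### 3.3. Adaptation to setup costs and to other splittings

Taking $p_t=h_t=0$ gives the bound on $Cs$ of [5, Section 3.5].

The windows entered the proof only through (5). The theorem thus holds for all nonnegative integer vectors $d^i$ and $s^i$ satisfying (5). In other words, the optimal cost of $(L)$ is superadditive in the pair $(d,s)$.

The proof also carries over to an acyclic network with one source of unlimited supply, nonnegative demands at the other nodes, and a capacity and nonnegative unit and setup costs on each arc. One visits the nodes other than the source in reverse topological order, with one pile for each incoming arc.

## 4. The lot-sizing global constraint

From now on, the lower bounds in (3) are arbitrary.

### 4.1. Constraint programming background

Each variable has a finite domain, whose least and greatest values are its *bounds*. A *bound support* of a constraint is an integer solution in which every variable lies between its bounds. The constraint is *bound consistent* (BC) if each bound of each variable occurs in a bound support. It is *range consistent* (RC) if each value of each domain does. To *achieve* either property is to compute the largest sub-domains that have it, or to report that there are none.

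### 4.2. Definition

**Definition 2.** LotSizing holds if $(X,I,Y)$ is a plan of $(L)$ and the variables $Cp,Ch,Cs,C$ satisfy (4).

In [5], the costs are tested only against the upper bounds of these four variables. One may therefore prefer to require only that each variable be at least the corresponding cost. Theorem 2 and its proof hold under both readings.

We write $(L_r)$ for the system (1)–(3), without costs. As in [5], its domains are intervals, unless we say otherwise.

### 4.3. Complexity

**Theorem 2.** *There is a pseudo-polynomial algorithm that achieves BC for LotSizing.*

**Proof.** Let $M\ge1$ be an upper bound on all domains. We first decide whether a bound support exists. The *state* of a plan after period $t$ is the quadruple formed by its inventory and its production, holding and setup costs so far. In a bound support, every state lies in $\{0,\dots,M\}^4$, because costs are nonnegative.

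Start from $(0,0,0,0)$. At period $t$, try every state $(q,a,b,c)$ reached after period $t-1$ with every pair $(x,y)$ within the bounds of $(X_t,Y_t)$. This leads to

$$(q',\ a+p_tx,\ b+h_tq',\ c+s_ty),\qquad q'=q+x-d_t.$$

Keep the new state if it lies in $\{0,\dots,M\}^4$, the values $x,y,q'$ satisfy (2) and (3), and $q'$ is within the bounds of $I_t$. A bound support exists exactly when some state reached after period $T$ has zero inventory and costs allowed by the bounds of $Cp,Ch,Cs,C$. This test takes $O(TM^5)$ operations.

To test one bound of a variable, fix the variable to that value and run the same test. Delete the value if the test fails, since no BC sub-domains can contain it. Repeat until all bounds pass or a domain is empty. There are $O(TM)$ deletions, with $O(T)$ tests between two of them. $\square$

Without costs, a state is just an inventory level, and the reachable states form an interval.

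**Theorem 3.** *BC on $(L_r)$ is achievable with $O(T)$ operations.*

**Proof.** Let $A_t$ and $B_t$ be the domains of $X_t$ and $I_t$, intersected with the ranges in (3). Intersect $B_T$ with $\{0\}$, and do the same for $A_t$ whenever $Y_t$ is fixed to $0$. Constraint (2) can then be met by giving each $Y_t$ its largest value, so only (1) remains. With sums and differences of sets taken elementwise, put

$$F_0=\{0\},\qquad F_t=B_t\cap(F_{t-1}+A_t-d_t)\quad(t=1,\dots,T),$$

$$G_T=B_T,\qquad G_{t-1}=B_{t-1}\cap(G_t-A_t+d_t)\quad(t=T,\dots,2).$$

By induction, $F_t$ is the set of levels in $B_t$ that periods $1,\dots,t$ can reach. Likewise, $G_t$ is the set of levels in $B_t$ from which periods $t+1,\dots,T$ can be completed.

If $F_T$ is empty, there is no solution. Otherwise, since consecutive periods share only an inventory variable, the values taken in solutions are

$$F_t\cap G_t\quad\text{for } I_t,\qquad A_t\cap(G_t-F_{t-1}+d_t)\quad\text{for } X_t. \tag{7}$$

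Every value in the domain of $Y_t$ occurs in a solution, except the value $0$ when $X_t=0$ occurs in none.

Sums, differences and intersections of integer intervals are integer intervals, and are computed from their endpoints in constant time. So we obtain the set of solution values of every variable in $O(T)$ operations, and each set is an interval. These sets are BC. They contain any other BC sub-domains, because the bounds of such sub-domains occur in solutions. $\square$

This proof treats $(L_r)$ as a single constraint. Enforcing BC on each constraint of (1)–(3) separately yields the same domains. Indeed, each step above is bound propagation on one of these constraints, and every value that survives occurs in a solution.

**Corollary 1.** *$(L_r)$ is BC if and only if it is RC, even when the domains have holes.*

**Proof.** Fill the holes and apply (7). The values of a variable that occur in bound supports form an interval. If this interval contains both bounds, it contains the whole domain. The converse is immediate. $\square$

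In [5], this corollary is derived from a theorem on general flows. We no longer need that theorem, but it too has a direct proof. Let $(F)$ be the problem of finding an integer flow in a directed graph, with lower and upper bounds on the arcs and a prescribed net outflow at each node.

**Theorem 4.** *$(F)$ is BC if and only if it is RC.*

**Proof.** Again it suffices to show that the values of an arc $e$ in bound supports form an interval. Let $x$ and $y$ be bound supports with $x_e<y_e$. For each arc $a$, draw $y_a-x_a$ copies of $a$ if $y_a>x_a$, and $x_a-y_a$ reversed copies otherwise. Since $x$ and $y$ have the same net outflows, every node of the resulting multigraph has equal in-degree and out-degree.

Walk along a copy of $e$, then along unused copies, until the first return to the tail of $e$. The walk cannot get stuck at another node, since on arrival it has entered that node once more than it has left it. Add $1$ to $x_a$ for each forward copy of $a$ used, and subtract $1$ for each reversed copy used.

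The new flow has the same net outflows and lies between $x$ and $y$ on every arc, so it is a bound support. Its value on $e$ is $x_e+1$, because the walk leaves the tail of $e$ only once. Repeating this step gives every value up to $y_e$. $\square$

## 5. Conclusion

The decomposition bound of [5] follows from one local step: in each period, the opening stock and the production cover what the sub-problems jointly need. Neither a service order nor the shape of the windows plays a role. The consistency theorems follow from an enumeration of states, from arithmetic on intervals and from a closed walk. The four theorems are due to [5], and we claim no improvement in running time.
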